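# The Best Possible Sentence Encoder for Text Segmentation via Kernel Change-Point Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free text segmentation is appealing because all knowledge of language can be placed in a sentence encoder, leaving a generic algorithm to find the boundaries. We determine what this design can achieve when the algorithm is penalized kernel change-point detection (KCPD), the encoder reads one sentence at a time, and the target is a small fixed rate of boundary errors. Consider any family of $N$ topics and any dependence range $m\ge1$. The shortest segment length at which some encoder, kernel and penalty succeed on all $m$-dependent documents is $m\kappa$, up to constant factors and an additive $O(m)$, where $\kappa$ is the value of an explicit semidefinite program. Cosine similarity on a suitable encoder of dimension $O(\log N)$ attains this length. Among families with pairwise overlap at most $\omega\le1/2$, the largest value of $1+\kappa$ has order $1+N\omega$. The best encoder can therefore need segments of order $N$ sentences where order $\log N$ is enough, and this exponential gap also occurs for independent sentences. A worst-case lower bound polynomial in $N$ holds for every training-free segmenter that performs polynomially many arithmetic operations on pairwise similarities. For sentences made of independent tokens, we find the sentence length at which the worst-case dependence on $N$ disappears.

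## 1 Introduction

Many unsupervised text segmenters work in two stages. A representation of sentences is fixed in advance, and an algorithm that knows nothing about language then cuts the document where the representations stop resembling each other. The second stage needs no labels, and the first can be replaced whenever a better encoder appears.

Kernel change-point detection (Harchaoui & Cappé, 2007; Arlot et al., 2019) is a principled choice for the second stage. Jia & Diaz-Rodriguez (2026) combine it with pretrained sentence embeddings under the name Embed-KCPD. For $m$-dependent documents of $T$ sentences, they prove a localization guarantee when segments are much longer than $\sqrt{T\log T}$. Their experiments succeed with far shorter segments, and cosine similarity, which their theory excludes, often beats a characteristic kernel.

Their analysis, like earlier ones, starts after the text has been embedded and assumes a gap between the mean embeddings of adjacent segments. For any two topics, a suitable encoder creates such a gap. A deployed encoder must create it for all pairs of topics at once, and every feature added for one pair is noise for the others. It is therefore unclear how far better encoders can take the method.

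This paper treats the encoder as a variable. We allow it unlimited dimension, unlimited computation and full knowledge of the topic distributions, and we find the shortest segments that the resulting pipeline can handle. In the worst case, the answer is governed by the number of topics that remain plausible after one sentence has been read. The required length is linear in that number. Likelihood comparisons, in contrast, need only a length logarithmic in the total number of topics.

**Contributions.** At any sufficiently small fixed error level, we obtain: (i) a **characterization** up to constants, for every finite topic family and every $m\ge1$, of the segment length needed by Embed-KCPD with the best encoder, kernel and penalty, together with a cosine encoder of logarithmic dimension that attains it; (ii) the **sharp worst-case order** of this length in terms of the number of topics and their overlap; (iii) an **exponential gap** between the best Embed-KCPD pipeline and likelihood-based segmentation, in the worst case over families, for every $m\ge0$; and (iv) a **polynomial lower bound** for every training-free segmenter of polynomial arithmetic complexity that works from pairwise similarities.

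## 2 Related Work

**Theoretical results on KCPD.** Arlot et al. (2019) prove an oracle inequality, and Garreau & Arlot (2018) prove consistency for independent data. Lavielle & Moulines (2000) analyze least-squares segmentation under dependence through second moments, and our upper bound for a fixed encoder is in that tradition. The closest starting point is the suggestion of Garreau & Arlot (2018) to choose the kernel that maximizes the squared gap divided by the kernel bound. We find the worst-case value of this criterion over $N$ topics. We also show that its variance version, optimized over kernels, is necessary as well as sufficient under dependence.

**Kernel choice.** Kernels can be fitted to one pair of distributions (Gretton et al., 2012; Liu et al., 2020), aggregated over bandwidths (Schrab et al., 2023), or matched to the scale of a change (Kaleche, 2026). Standard kernels can lose power in high dimension (Ramdas et al., 2015), and quadratic statistics are inefficient against sparse Gaussian alternatives (Ingster & Suslina, 2003). Song (2026) surveys representations for change-point analysis. To our knowledge, no earlier result gives matching bounds for segmentation after optimizing over all kernels.

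**Limits of embeddings.** Our parameter $\kappa$ is the reciprocal of the worst-case Fisher ratio of Zhang & Yeung (2010), optimized over all feature maps. For constant overlap, the geometric order $N$ has classical roots. The upper bound follows from the change of density of Lewis (1978), and related lower bounds for linear maps on $L_1$ appear in Charikar & Sahai (2002) and Lee et al. (2005). We believe that the dependence on overlap is new. Our duality argument is of the kind used for margin complexity (Linial & Shraibman, 2009), and our counting argument follows the approach of Ben-David et al. (2002) for classification. Weller et al. (2025) give dimension limits for embedding-based retrieval.

**Text segmentation methods.** One line of work compares neighboring text through similarities (Hearst, 1994; Choi, 2000), and another scores segments by likelihood (Eisenstein & Barzilay, 2008). Our results separate idealized versions of the two approaches when both are given the topic family.

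## 3 Preliminaries and Problem

Let $\mathcal X$ be a finite set of sentences. No constant below depends on its size. A *topic family* is a set $\mathcal P=\{P_1,\dots,P_N\}$ of $N\ge2$ distinct distributions on $\mathcal X$, with mass functions $p_i$. Its *overlap* is
$$
\omega(\mathcal P)=\max_{i\ne j}\sum_x\min\{p_i(x),p_j(x)\},
$$
which is one minus the smallest total variation distance. A document $X_1,\dots,X_T$ has blocks delimited by $0=\tau_0<\tau_1<\dots<\tau_{K+1}=T$, with $K\ge0$ unknown.

An encoder $f$ and a positive semidefinite kernel $k$ determine a map $\phi$ from $\mathcal X$ to a Euclidean space with $k(f(x),f(y))=\langle\phi(x),\phi(y)\rangle$. Every map $\phi$ arises in this way. Put $\mu_i=\mathbb E_{P_i}\phi$ and
$$
V(\phi)=\max_i\mathbb E_{P_i}\|\phi-\mu_i\|^2,\qquad
\Delta(\phi)=\min_{i\neq j}\|\mu_i-\mu_j\|,\qquad
\kappa(\mathcal P)=\inf_{\phi:\,\Delta(\phi)>0}\frac{V(\phi)}{\Delta(\phi)^2}.
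$$
Variances and squared gaps are linear in the Gram matrix of $\phi$, so $\kappa(\mathcal P)$ is the value of a semidefinite program.

**Penalized segmentation criterion.** The cost of an interval $I$ is
$$
\widehat C(I)=\sum_{t\in I}\|\phi(X_t)\|^2-\frac1{|I|}\Big\|\sum_{t\in I}\phi(X_t)\Big\|^2 .
$$
Given $\beta>0$ and an integer $1\le\delta\le T$, Embed-KCPD minimizes $\sum_I\widehat C(I)+\beta K'$ over segmentations with any number $K'$ of boundaries and all segments of length at least $\delta$. Ties are broken by any rule, and $\delta=1$ gives the unconstrained method. We call $(\phi,\beta,\delta)$ a *configuration*.

**Loss.** Match estimated boundaries to true ones, one to one, allowing only pairs at distance at most $r$. Let $\mathrm{Err}_r$ be the smallest possible number of unmatched boundaries of either kind.

## 4 Optimal Encoders Under $m$-Dependence

We consider all document laws that satisfy three conditions.

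**Assumption 4.1** ($m$-dependence + within-block stationarity). For every $u$, the vectors $(X_t)_{t\le u}$ and $(X_t)_{t>u+m}$ are independent. The sequence is strictly stationary within each block.

**Assumption 4.2** (topics). The marginal law in each block belongs to $\mathcal P$, and adjacent blocks have different marginal laws.

**Assumption 4.3** (minimum spacing). Every block contains at least $\ell$ sentences.

Assumption 4.1 is the dependence model of Jia & Diaz-Rodriguez (2026), stated for the text and with independence understood jointly. Assumption 4.2 replaces their detectability condition and does not refer to an encoder. We impose no relation between $\ell$ and $T$ other than $\ell\le T$.

A segmenter is *$\eta$-accurate at $(\ell,T)$* if
$$
\mathbb E\,\mathrm{Err}_{\eta\ell}\le \eta\,T/\ell
$$
for every such law. This also controls the usual text metrics. With windows of width $h\le\ell$, the metrics $P_k$ and WindowDiff count at most $h\,\mathrm{Err}_r+2rK$ erroneous windows, which is at most $3\eta T$ in expectation.

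Let $\ell_m^\star(\mathcal P)$ be the least integer $\ell\ge3$ such that, for every $T\ge\ell$, some configuration is $\eta$-accurate at $(\ell,T)$. The configuration may depend on $\mathcal P,m,\ell,T$ and $\eta$, but not on the document.

Throughout, $0<\eta\le\eta_0$, where $\eta_0$ is a sufficiently small absolute constant. The letters $c,C$ denote positive absolute constants, and $\asymp$ hides factors that depend only on $\eta$.

### 4.1 Theoretical Results

We begin with a guarantee for an arbitrary fixed encoder. All proofs are in Appendix A.

**Proposition 4.4** (error rate). *Let Assumptions 4.1–4.3 hold with $m\ge0$. If $\delta\le\ell$, $0<r<\ell/2$ and $0<\beta\le r\Delta(\phi)^2/16$, then*
$$
\mathbb E\,\mathrm{Err}_r\le 3200\,\frac{(m+1)V(\phi)}{\beta}\cdot\frac T\delta .
$$

*A fixed rate of boundary errors thus requires a segment length that does not grow with the document. The kernel need not be characteristic.*

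The converse is less direct. A successful encoder may have an enormous variance because of rare sentences, and KCPD can respond to changes in dispersion as well as in the mean. We show that every successful configuration can nevertheless be converted into an encoder with a small ratio $V/\Delta^2$.

**Proposition 4.5** (converse). *Let $m\ge1$ and $\ell\ge3$. If some configuration is $\eta$-accurate at $(\ell,2\ell)$, then $\kappa(\mathcal P)\le C(1+\ell/m)$.*

These two bounds give our first main result.

**Theorem 4.6** (optimal segment length). *For every topic family $\mathcal P$ and every $m\ge1$,*
$$
\ell^\star_m(\mathcal P)+m\;\asymp\; m\,\bigl(1+\kappa(\mathcal P)\bigr).
$$
*The upper bound is attained by cosine similarity on a unit-norm encoder of dimension $\lceil32\log N\rceil+1$.*

*One number describes the best performance of the whole pipeline. Once the encoder can be chosen, characteristic kernels and additional dimensions gain at most a constant factor over cosine similarity.*

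We next determine how large this number can be.

**Theorem 4.7** (overlap law). *Let $N\ge2$ and $0\le\omega<1$.*

*(a) Every family of $N$ topics with overlap at most $\omega$ admits a map $\phi$ with $\max_x\|\phi(x)\|\le1$ and*
$$
\kappa(\mathcal P)\le\frac1{\Delta(\phi)^2}\le 4+\frac{16N\omega}{(1-\omega)^2}.
$$

*(b) Some such family satisfies $1+4\kappa(\mathcal P)\ge N\omega/\bigl(8(1-\omega)^2\bigr)$.*

*Consequently, for $m\ge1$, the worst case over these families is*
$$
\sup_{\mathcal P}\,\ell_m^\star(\mathcal P)+m\;\asymp\; m\Bigl(1+\frac{N\omega}{(1-\omega)^2}\Bigr).
$$

*The quantity $N\omega$ bounds the expected number of wrong topics that explain a sentence at least as well as the true one. The best encoder pays at most linearly for this ambiguity, and for some families it must pay in full.*

Theorem 4.6 uses dependence, but the linear cost in $N$ also occurs without it.

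**Theorem 4.8** (exponential gap). *Let $m\ge0$ and $N\geq2$.*

*(a) Over families of at most $N$ topics with overlap at most $1/2$,*
$$
\sup_{\mathcal P}\,\ell^\star_m(\mathcal P)+m\asymp(m+1)N .
$$

*(b) For every family of at most $N$ topics with overlap at most $3/4$, a likelihood-based segmenter that knows $\mathcal P$, $m$ and $\ell$ is $\eta$-accurate at $(\ell,T)$ whenever $T\ge\ell\ge C_\eta(m+1)\log N$.*

*Both methods know the topics. The gap arises because Embed-KCPD must express that knowledge through a single inner product between sentences.*

One might try to close the gap by changing the second stage, for instance by removing the diagonal of the Gram matrix or calibrating the penalty on the document. Our last theorem limits such repairs.

A *similarity segmenter* with $d$ channels receives the array $(s(X_t,X_u))_{t,u\le T}$, where $s:\mathcal X^2\to\mathbb R^d$ is arbitrary. It has *complexity $q$* if it is a decision tree of depth at most $q$ in which each internal node tests the sign of a polynomial of degree at most $2^q$ in this array, and each leaf is a segmentation. The tree may be random.

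A program that uses $q$ additions, subtractions, multiplications, divisions and comparisons has complexity $O(q)$. The channels can carry cross-encoder scores, embedding coordinates and tuning parameters. The segmenter is *training-free* if the tree does not depend on the topic family. The similarity $s$ may depend on the family in any way.

**Theorem 4.9** (general training-free segmenters). *Fix a training-free similarity segmenter for length $T=2\ell$, with $d$ channels and complexity $q$. Let $n$ be an integer such that*
$$
n\ge\max\{4\ell^2,\,24\log N\},\qquad N\ge C\,d\,n^2(q+\ell\log n).
$$
*Draw $\theta_1,\dots,\theta_N$ independently and uniformly from $\{0,1\}^n$, and let $P_i$ be uniform on $\{(a,\theta_i(a)):1\le a\le n\}$. With probability at least $1-1/(2N)-e^{-\lfloor N/2\rfloor/32}$, this family has overlap at most $3/4$ and no similarity $s$ makes the segmenter $\eta$-accurate at $(\ell,2\ell)$, even for $m=0$.*

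*In particular, fix $\alpha\ge1$ and one such segmenter for each $\ell$, with $d,q\le\ell^\alpha$. For all large $N$, there is a family of $N$ topics with overlap at most $3/4$ on which these segmenters fail for every similarity and every $3\le\ell\le N^{1/(2\alpha+6)}$.*

*No representation gives a generic polynomial-time segmenter the logarithmic segment length of Theorem 4.8(b) on all families.*

**Remark.** The exponent in Theorem 4.9 is not claimed to be sharp. For $m=0$ we determine the worst case in Theorem 4.8(a), and we leave open a characterization for each individual family.

## 5 Instantiation for Text Segmentation

The family behind Theorem 4.7(b) has a simple reading. Each topic has a keyword that occurs in all of its sentences, and every other keyword occurs independently with probability $\omega$. A reader finds the topic by noting which keyword persists. An encoder that sees one sentence cannot tell which of roughly $N\omega$ candidates will matter.

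Longer text units reduce this ambiguity. Suppose that a sentence consists of $b$ independent tokens, with token distributions $\mathcal Q=\{Q_1,\dots,Q_N\}$, and write $\mathcal Q^{\otimes b}$ for the resulting family of sentence distributions. The Chernoff information of a pair is $-\log\inf_{0<u<1}\sum_xq_i(x)^uq_j(x)^{1-u}$. Let $n_{\rm id}(\mathcal Q)$ be the least number of independent tokens from which some deterministic rule names the topic with probability at least $3/4$ under every topic.

**Corollary 5.1** (length of the text unit). *Let $m\ge1$.*

*(a) If $b\gamma\ge\log2$, then over families of $N$ token distributions with pairwise Chernoff information at least $\gamma$,*
$$
\sup_{\mathcal Q}\,\ell_m^\star(\mathcal Q^{\otimes b})+m\asymp m\bigl(1+Ne^{-b\gamma}\bigr).
$$

*(b) For every family $\mathcal Q$,*
$$
\min_{b\ge1}\;b\,\bigl(\ell_m^\star(\mathcal Q^{\otimes b})+m\bigr)\asymp m\,n_{\rm id}(\mathcal Q).
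$$

The worst-case length thus falls exponentially with the number of tokens that the encoder reads jointly, until $b$ reaches $(\log N)/\gamma$. By comparison, averaging $b$ fixed token vectors divides $V/\Delta^2$ only by $b$. Part (b) shows that an optimal text unit, up to constants, is one just long enough to identify its topic.

**Theory–practice gap.** Our constants are far from optimized, and we report no experiments. The optimal encoders depend on $\mathcal P$, and we do not show how to learn them. Theorem 4.6 does not say that cosine similarity is best for a given pretrained encoder. The lower bounds concern representations of single text units, or of pairs in Theorem 4.9, and do not cover encoders that read the surrounding document.

## 6 Conclusion

We characterized the segment length that Embed-KCPD needs under $m$-dependence, $m\ge1$, when its encoder, kernel and penalty are chosen optimally. Cosine similarity suffices up to constants. Separating the encoder from the segmenter can cost an exponential factor, and a superpolynomial gap persists for every training-free similarity segmenter of polynomial complexity. In the independent-token model, the worst-case dependence on the number of topics disappears once the encoder reads enough text at a time.

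## Impact Statement

This work is theoretical and uses no data. Its conclusions concern the design of segmentation methods, and we see no specific risk arising from them.

## A Proofs

### A.1 Auxiliary Results

We use three published inequalities.

- **Kingman (1962).** A random walk started at $0$, with i.i.d. steps of mean $-a<0$ and variance $v$, has expected supremum at most $v/(2a)$.
- **Lévy's inequality** (Ledoux & Talagrand, 1991, Proposition 2.3). For finitely many independent symmetric random vectors, $\Pr(\max_s\|Y_s\|>u)\le2\Pr(\|\sum_sY_s\|>u)$.
- **Warren (1968)**, in the form of Goldberg & Jerrum (1995). A list of $M\ge k$ real polynomials of degree at most $D$ in $k$ variables has at most $(8eDM/k)^k$ sign patterns in $\{-1,0,1\}^M$. Hence there are at most $(22DM)^k$ patterns for every $M\ge1$.

**Lemma A.1** (second moments). *Let $\varepsilon_1,\dots,\varepsilon_n$ be centered $m$-dependent vectors with $\mathbb E\|\varepsilon_t\|^2\le v$, and let $S_j=\sum_{t\le j}\varepsilon_t$. Then*
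$$
\mathbb E\|S_n\|^2\le(m+1)nv,\qquad \mathbb E\max_{j\le n}\|S_j\|^2\le4(m+1)nv .
$$

*Proof.* Split the indices into residue classes modulo $m+1$, of sizes $n_0,\dots,n_m$. The vectors within a class are independent, so their sum has $L^2$ norm at most $\sqrt{n_av}$. By Doob's inequality, the largest norm of their partial sums has $L^2$ norm at most $2\sqrt{n_av}$. Add over the classes and use $\sum_a\sqrt{n_a}\le\sqrt{(m+1)n}$. ∎

For the lower bounds on KCPD we take $T=2\ell$. Replacing $(\phi,\beta)$ by $(\lambda\phi,\lambda^2\beta)$ does not change the estimator, so we normalize $2\ell\beta=1$. With $\Sigma_t=\sum_{u\le t}\phi(X_u)$, a single split at $t$ reduces the cost by
$$
G_t=\frac{T}{t(T-t)}\Big\|\Sigma_t-\frac tT\Sigma_T\Big\|^2 .
$$
An $\eta$-accurate configuration makes no error with probability at least $1-2\eta$. It must allow some split, so $\delta\le\ell$ and the split at $\ell$ is admissible. If no boundary is returned, then $G_\ell\le\beta$. Hence every permitted document law with a single block satisfies
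$$
\Pr\Big(\Big\|\sum_{t\le\ell}\phi(X_t)-\sum_{t>\ell}\phi(X_t)\Big\|>1\Big)\le2\eta. \tag{1}
$$

**Lemma A.2** (detection forces a gap). *Let $T=2\ell$, $2\ell\beta=1$ and $\eta\le10^{-5}$. Consider an $h$-dependent document in which $\phi(X_t)$ has mean $\mu$ for $t\le\ell$, mean $\mu'$ for $t>\ell$, and variance at most $v$, where $2\ell(h+1)v\le0.9$. Suppose that, with probability at least $0.99$, KCPD returns exactly one boundary and this boundary is within $\eta\ell$ of $\ell$. Then $\|\mu-\mu'\|\ge1/(50\ell)$.*

*Proof.* On the stated event, some $t$ with $|t-\ell|\le\eta\ell$ has $G_t\ge\beta$. Therefore
$$
\mathbb E\max_{|t-\ell|\le\eta\ell}\sqrt{2\ell G_t}\ge0.99 .
$$
The quantity $\sqrt{2\ell G_t}$ is a seminorm of the feature sequence, so we may bound the means and the noise separately.

For the sequence of means, $G_t$ is at most the unsplit cost $\ell\|\mu-\mu'\|^2/2$. The seminorm is thus at most $\ell\|\mu-\mu'\|$.

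For the centered sequence, with partial sums $S_t$, we use $t(T-t)\ge(1-\eta^2)\ell^2$ to bound the seminorm by
$$
(1-\eta^2)^{-1/2}\bigl(\|2S_\ell-S_T\|+2\|S_t-S_\ell\|+\eta\|S_T\|\bigr).
$$
Apply Lemma A.1 to each term, treating the two sides of $\ell$ separately in the middle one. The expected maximum is at most
$$
\sqrt{0.9}\,(1+4\sqrt\eta+\eta)(1-\eta^2)^{-1/2}\le0.97 .
$$
Hence $\ell\|\mu-\mu'\|\ge0.02$. ∎

### A.2 Proof of Proposition 4.4

Write $V=V(\phi)$, $\Delta=\Delta(\phi)$ and $\sigma^2=(m+1)V$. Let $z_t=\mathbb E\phi(X_t)$, $\varepsilon_t=\phi(X_t)-z_t$ and $S_I=\sum_{t\in I}\varepsilon_t$. For $t$ in an estimated segment $I$, put $v_t=z_t-|I|^{-1}\sum_{u\in I}z_u$, and let $B=\sum_t\|v_t\|^2$. Expanding the cost gives
$$
\widehat C(I)=\sum_{t\in I}\bigl(\|\varepsilon_t\|^2+2\langle\varepsilon_t,v_t\rangle+\|v_t\|^2\bigr)-\frac{\|S_I\|^2}{|I|}.
$$
The true segmentation is admissible, and its criterion is at most $\sum_t\|\varepsilon_t\|^2+\beta K$. By optimality,
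$$
B+\beta(\widehat K-K)\le\sum_I\frac{\|S_I\|^2}{|I|}-2\sum_t\langle\varepsilon_t,v_t\rangle. \tag{2}
$$

**Step 1: missed boundaries create bias.** Let $M$ be the number of true boundaries with no estimate within distance $r$. Since $r<\ell/2$, an estimate is within $r$ of at most one true boundary. Thus $\mathrm{Err}_r=2M+\widehat K-K$.

At a missed boundary, the $\lfloor r\rfloor+1$ positions on each side all lie in one estimated segment. They contribute at least $r\Delta^2/2$ to $B$. Each position is counted for at most two boundaries, so $B\ge Mr\Delta^2/4\ge4\beta M$. It follows that
$$
\beta\,\mathrm{Err}_r\le B/2+\beta(\widehat K-K). \tag{3}
$$

**Step 2: the cross term.** A *piece* is a nonempty intersection $J$ of an estimated segment and a true block. On it, $v_t$ equals a constant $v_J$. Put $B_J=|J|\,\|v_J\|^2$. Call $J$ *long* if $|J|\ge\delta/2$ and *short* otherwise. For a long piece we use
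$$
-2\langle S_J,v_J\rangle\le B_J/8+8\|S_J\|^2/|J| .
$$

A short piece $J$ is neither a whole block nor a whole estimated segment. It therefore runs from one end of its estimated segment $I$ to a true boundary inside $I$. The piece $J'\subset I$ across that boundary is either a whole block or all of $I\setminus J$, so it is long.

We have $v_J=v_{J'}+D$, where $D$ is the jump at that boundary, with a sign determined by the side on which $J$ lies. Since $|J|\le|J'|$, we also have $|J|\|D\|^2\le2B_J+2B_{J'}$. Moreover, $-2\langle S_J,v_{J'}\rangle\le B_{J'}/16+32\|S_J\|^2/\delta$. Hence
$$
-2\langle S_J,v_J\rangle\le\Bigl[-2\langle S_J,D\rangle-\frac{|J|}{16}\|D\|^2\Bigr]+\frac{32}\delta\|S_J\|^2+\frac{B_J}8+\frac{3B_{J'}}{16}.
$$

For each true boundary and each side, let $R$ be the maximum of the bracket and $U$ the maximum of $\|S_J\|^2$. Both maxima run over the adjacent intervals $J$ of lengths $0,\dots,\delta$ on that side.

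A long piece serves as $J'$ at most twice, so every $B_J$ receives a total coefficient of at most $1/8+3/8=1/2$. Combining these bounds with (2) and (3),
$$
\beta\,\mathrm{Err}_r\le\sum_I\frac{\|S_I\|^2}{|I|}+8\sum_{J\text{ long}}\frac{\|S_J\|^2}{|J|}+\sum_{\text{boundaries, sides}}\Bigl(R+\frac{32}\delta U\Bigr). \tag{4}
$$

**Step 3: expectations.** Cut $\{1,\dots,T\}$ into cells of length $\delta$, the last possibly shorter. For a cell $H$, let $W_H$ be the maximum of $\|S_J\|^2$ over intervals $J\subset H$. Lemma A.1 gives $\mathbb EW_H\le16\sigma^2|H|$.

An interval $J$ with $|J|\ge\delta/2$ meets at most $5|J|/\delta$ cells, and a cell meets at most four disjoint intervals of this kind. By Cauchy–Schwarz, every disjoint collection of them satisfies
$$
\sum_J\frac{\|S_J\|^2}{|J|}\le\frac{20}\delta\sum_HW_H .
$$
The right side has expectation at most $320\sigma^2T/\delta$. This bound applies to each of the first two sums in (4).

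Lemma A.1 also gives $\mathbb EU\le4\sigma^2\delta$. The walk that defines $R$ stays within one block. Each of its $m+1$ residue classes has i.i.d. steps, with mean $-\|D\|^2/16$ and variance at most $4V\|D\|^2$. Kingman's inequality yields $\mathbb ER\le32\sigma^2$.

There are $2K\le2T/\delta$ pairs of a boundary and a side. The expectation of the right side of (4) is therefore at most $(9\cdot320+320)\sigma^2T/\delta$. ∎

### A.3 Proof of Proposition 4.5

The class of documents grows with $m$, so we may replace $m$ by $\min\{m,\lfloor\ell/3\rfloor\}$. Since $\ell/\lfloor\ell/3\rfloor\le5$, it suffices to prove $\kappa(\mathcal P)\le Cn$ when $n:=\ell/m\ge3$. We normalize $2\ell\beta=1$. The constants $C$ below do not depend on $\eta$.

**Step 1: documents with repetitions.** Let $U_s$ be i.i.d. uniform variables on $[0,1]$, and let $\xi_s$ be i.i.d. with law $P$, independent of $U$. For $h\ge0$, set
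$$
s(t)=\operatorname*{arg\,max}_{t\le s\le t+h}U_s,\qquad X_t=\xi_{s(t)} .
$$
This selection rule is the one used in winnowing (Schleimer et al., 2003). The process is strictly stationary and $h$-dependent, with marginal law $P$.

Two windows select the same index exactly when the maximum over their union lies in their intersection. Hence
$$
\rho_u:=\Pr\bigl(s(t)=s(t+u)\bigr)=\frac{(h+1-u)_+}{h+1+u}.
$$
In particular, $L$ consecutive positions use at most $1+2L/(h+2)$ of the draws $\xi_s$ in expectation.

Fix a topic $i$, and take $P=P_i$ and $h=m$. The vector in (1) is then $W=\sum_sa_s\phi(\xi_s)$, where
$$
a_s=\#\{t\le\ell:s(t)=s\}-\#\{\ell<t\le2\ell:s(t)=s\}.
$$
The weights satisfy $\sum_sa_s=0$, $|a_s|\le m+1$ and $\sum_s|a_s|\le2\ell$. Thus $A:=\sum_sa_s^2\le2\ell(1+m)$.

At lag $u$, there are $2(\ell-u)$ pairs of positions within a half and $u$ pairs across the halves. Using $\ell\ge3m$ and $\sum_{u=1}^m\rho_u\ge m/4$, we get
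$$
\mathbb EA=2\ell+2\sum_{u=1}^m(2\ell-3u)\rho_u\ge2\ell(1+m/4).
$$
It follows that $A\ge2\ell(1+m/8)$ with probability at least $1/8$. The expected number of draws used is at most $5n$, so at most $80n$ are used with probability at least $15/16$. Both events hold with probability at least $1/16$. By (1), we can fix a realization of $U$ for which
$$
A\ge2\ell(1+m/8),\qquad\#\{s:a_s\ne0\}\le80n,\qquad\Pr(\|W\|>1\mid U)\le32\eta. \tag{5}
$$

**Step 2: outliers are rare.** Let $n_1=\#\{s:|a_s|\ge m/16\}$. Then $\ell m/4\le A\le\ell m/8+4m^2n_1$, so $n_1\ge n/32$.

Let $\xi'$ be an independent copy of $\xi$, and put $p=\Pr(\|\phi(\xi_1)-\phi(\xi'_1)\|>32/m)$. Apply Lévy's inequality at level $2$ to the vectors $a_s(\phi(\xi_s)-\phi(\xi'_s))$. Together with (5), it gives $1-(1-p)^{n_1}\le128\eta$. Hence $p\le C\eta/n$.

By averaging over $\xi'_1$, there is a sentence $x_i$ such that
$$
\mathcal G_i=\{x:\|\phi(x)-\phi(x_i)\|\le32/m\}\quad\text{satisfies}\quad P_i(\mathcal G_i^c)\le C\eta/n. \tag{6}
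$$
Let $P'_i=P_i(\cdot\mid\mathcal G_i)$. Write $\mu'_i$ and $v_i$ for the mean and variance of $\phi$ under $P_i'$.

**Step 3: the truncated variance is small.** Draw the $\xi_s$ from $P'_i$ instead of $P_i$. By (5) and (6), we still have $\Pr(\|W\|>1)\le C\eta$.

Since the weights sum to zero, $W=\sum_sa_s(\phi(\xi_s)-\mu'_i)$. These summands are independent and centered, with norm at most $128$. Put $y=\mathbb E\|W\|^2=Av_i$. Expanding the fourth moment gives $\mathbb E\|W\|^4\le3y^2+128^2y$, and Cauchy–Schwarz then gives
$$
y\le1+\sqrt{C\eta\,(3y^2+128^2y)} .
$$
For small enough $\eta_0$, this forces $y\le1.01$. Therefore, for every $i$,
$$
2\ell(1+m/8)\,v_i\le1.01,\qquad\text{and so}\qquad m^2v_i\le5/n. \tag{7}
$$

**Step 4: the truncated means are separated.** Fix $i\ne j$ and let $h=\lfloor m/16\rfloor$. Concatenate two independent processes from Step 1, each of length $\ell$ and range $h$, with marginals $P_i$ and $P_j$. KCPD makes no error on this document with probability at least $1-2\eta$.

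The document uses at most $Cn$ draws in expectation. By (6), replacing $P_i,P_j$ with $P'_i,P'_j$ changes its law by at most $C\eta$ in total variation. The success probability remains at least $0.99$.

We have $(h+1)/(1+m/8)\le8/9$ for all $m\ge1$. Thus (7) gives $2\ell(h+1)\max\{v_i,v_j\}\le0.9$, and Lemma A.2 yields
$$
m\|\mu'_i-\mu'_j\|\ge1/(50n). \tag{8}
$$

**Step 5: one encoder for all topics.** The sets $\mathcal G_i$ depend on the topic, so truncation does not yet define an encoder. We instead compose $\phi$ with the Gaussian feature map. Let $g$ be a standard Gaussian vector, and regard $\Phi(u)=e^{\mathrm i\langle g,u\rangle}$ as an element of $L^2$, viewed as a real Hilbert space. Then $\|\Phi(u)\|=1$ and $\|\Phi(u)-\Phi(u')\|^2=2-2e^{-\|u-u'\|^2/2}$. In particular,
$$
\tfrac12\min\{1,\|u-u'\|\}\le\|\Phi(u)-\Phi(u')\|\le\|u-u'\| .
$$
The bounds $|e^{\mathrm ia}-1-\mathrm ia|\le a^2/2$ and $\mathbb E\langle g,z\rangle^4=3\|z\|^4$ also give, for every centered random vector $Z$,
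$$
\|\mathbb E\,\Phi(u+Z)-\Phi(u)\|\le\mathbb E\|Z\|^2 .
$$

Set $\lambda=1/2000$, $\psi(x)=\Phi(\lambda m\phi(x))$ and $c_i=\Phi(\lambda m\mu'_i)$. By (6) and (7),
$$
\|\mathbb E_{P_i}\psi-c_i\|\le\frac{5\lambda^2+C\eta}n,\qquad
\mathbb E_{P_i}\|\psi-c_i\|^2\le\frac{5\lambda^2+C\eta}n .
$$
By (8), $\|c_i-c_j\|\ge\lambda/(100n)$. Hence $V(\psi)\le C/n$ and, for small enough $\eta_0$,
$$
\Delta(\psi)\ge\frac{\lambda/100-10\lambda^2-C\eta}{n}\ge\frac cn .
$$
Thus $\kappa(\mathcal P)\le Cn$. ∎

### A.4 Proof of Theorem 4.6

The lower bound follows from Proposition 4.5. For the upper bound, apply Proposition 4.4 with $\delta=\ell$, $r=\eta\ell$ and $\beta=\eta\ell\Delta(\phi)^2/16$. For any $m\ge0$, this configuration is $\eta$-accurate for all $T\ge\ell$ as soon as
$$
\ell\ge51200\,\eta^{-2}(m+1)\,V(\phi)/\Delta(\phi)^2. \tag{9}
$$
It remains to construct a cosine encoder with $V/\Delta^2\le4\kappa+1$.

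Choose $\phi$ with ratio less than $\kappa+1/4$. We use a random projection, as in Johnson & Lindenstrauss (1984). Let $d=\lceil32\log N\rceil$ and $\psi=R\phi$, where $R$ has $d$ rows and i.i.d. $\mathcal N(0,1/d)$ entries.

Each squared gap is multiplied by a $\chi^2_d/d$ variable, which is below $1/2$ with probability at most $e^{-d/16}$. Each nonzero variance is multiplied by a convex combination of such variables. By Jensen's inequality and the Chernoff bound, this factor exceeds $2$ with probability at most $(2/e)^{d/2}\le e^{-d/16}$. There are fewer than $N^2$ events in total, so some $R$ gives $V(\psi)/\Delta(\psi)^2<4\kappa+1$.

For small $\epsilon>0$, define the unit vectors
$$
f_\epsilon(x)=\Bigl(\epsilon\psi(x),\sqrt{1-\epsilon^2\|\psi(x)\|^2}\Bigr)\in\mathbb R^{d+1}.
$$
The last coordinate is $1+O(\epsilon^2)$ uniformly over the finite set $\mathcal X$. The ratio of $f_\epsilon$ therefore tends to that of $\psi$ as $\epsilon\to0$. On unit vectors, cosine similarity is the inner product, so a small $\epsilon$ gives the required encoder. ∎

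### A.5 Additional Results for Theorem 4.7

**Lemma A.3** (short lists yield a kernel). *Let $A_1,\dots,A_N\subset\mathcal X$ be such that each $x$ lies in at most $L$ of them, and*
$$
\sum_{x\in A_i}|p_i(x)-p_j(x)|\ge\epsilon>0\quad\text{for all ordered pairs }i\ne j .
$$
*Then some $\phi$ with $\max_x\|\phi(x)\|\le1$ has $\Delta(\phi)^2\ge\epsilon^2/L$.*

*Proof.* Let $\Gamma$ range over positive semidefinite $\mathcal X\times\mathcal X$ matrices of trace one. Let $w$ range over distributions on pairs $i\ne j$, and $\nu$ over distributions on $\mathcal X$. Define
$$
F(\Gamma;w,\nu)=\sum_{i\ne j}w_{ij}(p_i-p_j)^\top\Gamma(p_i-p_j)-\frac{\epsilon^2}L\sum_x\nu(x)\Gamma(x,x).
$$
We show that $\max_\Gamma F\ge0$ for every $(w,\nu)$. By continuity we may assume that $\nu$ is strictly positive.

Put $u_{ij}=(p_i-p_j)/\sqrt\nu$, $H=\sum w_{ij}u_{ij}u_{ij}^\top$ and $\nu_i=\nu(A_i)$. Cauchy–Schwarz on $A_i$ and on $A_j$ gives
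$$
\|u_{ij}\|^2\min\{\nu_i,\nu_j\}\ge\epsilon^2 .
$$
For $t>0$, let $H_t$ be the part of $H$ that comes from pairs with $\nu_i>t$ and $\nu_j>t$. Then $0\preceq H_t\preceq H$. The range of $H_t$ lies in the span of the vectors $p_i/\sqrt\nu$ with $\nu_i>t$, so
$$
\operatorname{tr}H_t\le\|H\|_{\rm op}\,\#\{i:\nu_i>t\}.
$$
Integrating over $t$,
$$
\epsilon^2\le\sum w_{ij}\|u_{ij}\|^2\min\{\nu_i,\nu_j\}=\int_0^\infty\operatorname{tr}H_t\,dt\le\|H\|_{\rm op}\sum_i\nu_i\le L\|H\|_{\rm op}.
$$
Let $e$ be a top unit eigenvector of $H$, and let $g=e/\sqrt\nu$. Then $\Gamma=gg^\top/\|g\|^2$ gives $F\ge0$.

By the minimax theorem, a single $\Gamma$ gives $F\ge0$ for all $(w,\nu)$. Take $\phi$ with Gram matrix $\Gamma/\max_x\Gamma(x,x)$. ∎

**Lemma A.4** (keyword families). *Let $E_1,\dots,E_N$ be independent events of probability $\omega\in(0,1)$ under a distribution $Q$. Put $P_i=Q(\cdot\mid E_i)$ and $\bar P=N^{-1}\sum_iP_i$. For $0<\epsilon\le1$, the family $\{(1-\epsilon)\bar P+\epsilon P_i\}_{i\le N}$ has overlap $1-\epsilon(1-\omega)$ and satisfies $1+4\kappa\ge N\omega/\epsilon^2$.*

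*Proof.* The overlap of $P_i$ and $P_j$ is $Q(E_i\cap E_j)/\omega=\omega$, which gives the first claim.

Let $Z=\sum_i\mathbf 1_{E_i}$, so that $d\bar P/dQ=Z/(N\omega)$. Take a real function $g$ with $\mathbb E_{\bar P}g=0$. Put $g_i=\mathbb E_{P_i}g$ and $Y=\sum_ig_i\mathbf 1_{E_i}$.

Given $Z$, the set of events that occur is uniform among the sets of that size. Since $\sum_ig_i=0$,
$$
\mathbb E_Q[Y^2\mid Z]=\Bigl(\frac ZN-\frac{Z(Z-1)}{N(N-1)}\Bigr)\sum_ig_i^2\le\frac ZN\sum_ig_i^2 .
$$
Cauchy–Schwarz on $\{Z>0\}$ now gives
$$
\Bigl(\omega\sum_ig_i^2\Bigr)^2=\bigl(\mathbb E_Q[gY]\bigr)^2\le\mathbb E_Q[g^2Z]\;\mathbb E_Q[Y^2/Z;\,Z>0]\le\omega\,\mathbb E_{\bar P}[g^2]\sum_ig_i^2 .
$$
Thus $\sum_ig_i^2\le\mathbb E_{\bar P}[g^2]/\omega$.

Center a feature map $\phi$ under $\bar P$, and apply this inequality to each coordinate. Let $B=N^{-1}\sum_i\|\mu_i\|^2$, where the $\mu_i$ are the means under the mixed family. That family also averages to $\bar P$, so the decomposition of variance gives
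$$
\frac{N\omega}{\epsilon^2}B\le\mathbb E_{\bar P}\|\phi\|^2\le V(\phi)+B .
$$
The average of $\|\mu_i-\mu_j\|^2$ over $i\ne j$ is $2NB/(N-1)$. Hence $\Delta(\phi)^2\le4B$, and the claim follows. ∎

### A.6 Proof of Theorem 4.7

(a) If $\|\phi\|\le1$ everywhere, then $V(\phi)\le1$, so only the bound on $\Delta$ needs proof.

For $\omega>1/4$, apply Lemma A.3 with $A_i=\mathcal X$, $L=N$ and $\epsilon=2(1-\omega)$. This gives $\Delta^{-2}\le N\omega/(1-\omega)^2$.

For $\omega\le1/4$, let $R_i(x)=\#\{j\ne i:p_j(x)\ge p_i(x)\}$ and $A_i=\{R_i\le4N\omega\}$. We have
$$
\mathbb E_{P_i}R_i\le\sum_{j\ne i}\sum_x\min\{p_i(x),p_j(x)\}\le N\omega .
$$
Thus $P_i(A_i)\ge3/4$, and $\sum_{x\in A_i}|p_i(x)-p_j(x)|\ge3/4-\omega\ge1/2$.

Each $x$ lies in at most $1+4N\omega$ of the sets. Indeed, among the indices $i$ with $x\in A_i$, take one with the smallest $p_i(x)$. All the others are counted by $R_i(x)$. Lemma A.3 now gives $\Delta^{-2}\le4+16N\omega$.

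(b) The case $\omega=0$ is trivial. For $0<\omega\le1/2$, use Lemma A.4 with $\epsilon=1$. For $\omega>1/2$, use it with events of probability $1/2$ and $\epsilon=2(1-\omega)$.

The final statement follows from (a), (b) and Theorem 4.6. ∎

### A.7 Proof of Theorem 4.8

(a) The upper bound follows from (9) and Theorem 4.7(a). For $m\ge1$, the lower bound is part of Theorem 4.7.

Let $m=0$. Since $\ell^\star_0\ge3$, we may assume $N\ge21$. Take the largest $n=2^j$ with $3(n-1)\le N$, so that $n\ge8$ and $n\ge N/6$. On $\mathcal X=\mathbb F_2^j$, use the following topics:

- the uniform distributions on the $2(n-1)$ affine hyperplanes;
- the uniform distributions on the $n-1$ sets $\{0,x\}$ with $x\ne0$.

All overlaps are at most $1/2$. Consider a configuration that is $\eta$-accurate at $(\ell,2\ell)$. Normalize $2\ell\beta=1$, and translate the features so that $\phi(0)=0$.

Apply (1) to i.i.d. sentences from the topic $\{0,x\}$. The vector in (1) is $(Y-Y')\phi(x)$, where $Y,Y'$ are independent $\mathrm{Bin}(\ell,1/2)$ variables. The probability that $|Y-Y'|\ge\frac32\sqrt\ell$ is positive for each $\ell\ge3$, and it has a positive limit by the central limit theorem. It therefore exceeds $2\eta_0$ for all $\ell\ge3$ if $\eta_0$ is small enough. It follows that $\|\phi(x)\|^2\le4/(9\ell)$ for all $x$.

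For $a\ne0$, the mean features of the hyperplanes $a\cdot x=0$ and $a\cdot x=1$ differ by $2\widehat\phi(a)$, where $\widehat\phi(a)=n^{-1}\sum_x(-1)^{a\cdot x}\phi(x)$. Lemma A.2 applies with $h=0$ and $v=4/(9\ell)$, and gives $\|\widehat\phi(a)\|\ge1/(100\ell)$. By Parseval's identity,
$$
\frac{n-1}{10^4\ell^2}\le\sum_a\|\widehat\phi(a)\|^2\le\frac4{9\ell}.
$$
Hence $\ell\ge cN$.

(b) Let $w=\lfloor\eta\ell\rfloor$. For large $C_\eta$ we have $\eta\ell/2\le w\le\ell/3$. The segmenter works as follows.

1. Cut the document into consecutive windows of length $w$, ignoring an incomplete last window.
2. Label each window by maximum likelihood over $\mathcal P$, using every $(m+1)$-th sentence.
3. Retain a window if its label agrees with that of an adjacent window.
4. Place a boundary at the right end of each retained window whose next retained window has a different label.

Call a window *pure* if it lies within one block. Every block contains at least two consecutive pure windows. If all pure windows are labeled correctly, they are all retained. A window that straddles a boundary is then retained only if it carries one of the two adjacent topics. In this case $\mathrm{Err}_{\eta\ell}=0$.

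Changing one label affects the label or retention of at most three consecutive windows. It can change the output only at those windows and at the last retained window before them. So $\mathrm{Err}_{\eta\ell}$ is at most four times the number of mislabeled pure windows.

By Cauchy–Schwarz, $\sum_x\sqrt{p_i(x)p_j(x)}\le\sqrt{\omega(2-\omega)}\le\rho:=\sqrt{15}/4$, where $\omega=\omega(\mathcal P)$. Apply Markov's inequality to the square root of each likelihood ratio. A pure window is then mislabeled with probability at most $N\rho^{w/(m+1)}$. Therefore
$$
\mathbb E\,\mathrm{Err}_{\eta\ell}\le\frac{4T}wN\rho^{w/(m+1)}\le\frac{\eta T}\ell
$$
once $\ell\ge C_\eta(m+1)\log N$. ∎

### A.8 Proof of Theorem 4.9

The overlap of two topics is the fraction of coordinates on which their vectors agree. By Hoeffding's inequality, some overlap exceeds $3/4$ with probability at most $\binom N2e^{-n/8}\le1/(2N)$.

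Consider documents of $2\ell$ independent sentences. Let $\pi_s(\theta,\theta')$ be the probability that the segmenter, given the similarity $s$, returns at least one boundary when the two halves have topics $\theta$ and $\theta'$. With $J=\lfloor N/2\rfloor$, put
$$
h_s(\theta,\theta')=\pi_s(\theta,\theta')-\pi_s(\theta,\theta),\qquad
F=\sup_s\frac1J\sum_{j=1}^Jh_s(\theta_{2j-1},\theta_{2j}).
$$
If the topics are distinct and some $s$ is $\eta$-accurate, then $F\ge1-4\eta>3/4$.

**Step 1: a fixed similarity has little advantage.** Let $\theta,\theta'$ be independent and uniform, and condition on the first coordinates of the sentences. If no first coordinate occurs in both halves, the document has the same law under $(\theta,\theta')$ as under $(\theta,\theta)$. Hence $\mathbb Eh_s\le\ell^2/n\le1/4$ for every fixed $s$.

**Step 2: there are few distinct behaviors.** First let the tree be deterministic. The similarity consists of $k=4n^2d$ real numbers. Each pair of a document and an internal node gives a polynomial of degree at most $2^q$ in these numbers, and there are at most $(2n)^{2\ell}3^q$ such pairs.

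The signs of these polynomials determine the output on every document, and hence determine $h_s$. By Warren's bound, the number $H$ of distinct functions $h_s$ satisfies
$$
\log H\le k\bigl(\log22+q\log6+2\ell\log(2n)\bigr)\le J/32,
$$
provided the constant in the theorem is large enough.

**Step 3: uniformity.** The $J$ summands in $F$ are independent and lie in $[-1,1]$. The sub-Gaussian maximal inequality gives
$$
\mathbb EF\le\frac14+\sqrt{\frac{2\log H}J}\le\frac12 .
$$
The same bound holds for a random tree, since the supremum of an average is at most the average of the suprema.

Changing one pair of topics changes $F$ by at most $2/J$. The bounded differences inequality gives $\Pr(F\ge3/4)\le e^{-J/32}$, which proves the first statement.

For the second, put $L=N^{1/(2\alpha+6)}$ and $n=\lceil4L^2\rceil$. For $\ell\le L$, we have $dn^2(q+\ell\log n)=O(L^{2\alpha+4}\log L)=o(N)$. The hypotheses therefore hold for all these $\ell$ when $N$ is large. A union bound over $\ell\le L$ gives a single family on which all the segmenters fail. ∎

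### A.9 Proof of Corollary 5.1

(a) Since $\min\{x,y\}\le x^uy^{1-u}$ for $x,y\ge0$ and $0<u<1$, the family $\mathcal Q^{\otimes b}$ has overlap at most $e^{-b\gamma}\le1/2$. Theorem 4.7 gives the upper bound.

For the lower bound, let $\mathcal Q$ be the family of Lemma A.4 with $\omega=e^{-\gamma}$ and $\epsilon=1$. Its pairwise Chernoff information is $\gamma$. The family $\mathcal Q^{\otimes b}$ has the same form, with independent events $E_i\times\dots\times E_i$ of probability $e^{-b\gamma}$. Thus $1+4\kappa(\mathcal Q^{\otimes b})\ge Ne^{-b\gamma}$, and Theorem 4.6 applies.

(b) By Theorem 4.6, it suffices to show that $\min_bb\,(1+\kappa(\mathcal Q^{\otimes b}))$ has order $n_{\rm id}(\mathcal Q)$.

For $b=n_{\rm id}(\mathcal Q)$, encode a sentence by the standard basis vector of the topic named by the identification rule. Then $V\le1$. The means $\mu_i$ and $\mu_j$ differ by at least $1/2$ in both coordinates $i$ and $j$, so $\kappa\le2$.

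Conversely, fix $b$ and choose $\phi$ with $V/\Delta^2\le1+\kappa$. By Chebyshev's inequality, the average feature of $\lceil16(1+\kappa)\rceil$ independent sentences lies at distance less than $\Delta/2$ from its mean with probability at least $3/4$. The nearest topic mean then identifies the topic. Hence $n_{\rm id}(\mathcal Q)\le17\,b\,\bigl(1+\kappa(\mathcal Q^{\otimes b})\bigr)$. ∎
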